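\documentclass[10pt,twocolumn]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}[1]{\mathrm{e}^{#1}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sc}{h^{\textnormal{c}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\PX}{\P_{\X}}
\newcommand{\PY}{\P_{\Y}}
\newcommand{\ZM}{\textnormal{ZM}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{A Short Proof of Consistency in Ziv--Merhav Estimation\\ for Hidden-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

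\paragraph*{Abstract}
We give a short proof of the theorem of Barnfield, Grondin, Pozzoli and Raqu\'epas that the modified Ziv--Merhav estimator converges almost surely to the cross entropy rate of two hidden-Markov processes. A counting argument and Birkhoff's theorem replace the thermodynamic formalism and the large-deviation estimates on the parsing. The parsed process only needs to be ergodic, and changing one inequality gives the same result for the original Ziv--Merhav estimator.

\section{Introduction}

Ziv and Merhav~\cite{ZM93} showed that the cross entropy rate of two Markov sources can be recovered by cutting a sample of one into pieces found in a sample of the other, and counting the pieces. Barnfield, Grondin, Pozzoli and Raqu\'epas~\cite{ISIT,BGPR2} proved that a slightly modified procedure works for hidden-Markov sources. The purpose of this note is to give a simpler proof of their theorem. Beyond elementary probability and basic facts about finite Markov chains, it relies only on the ergodic theorems of Birkhoff and Kingman.

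We mostly keep the notation of~\cite{ISIT}. The alphabet~$\cA$ is finite, and $T$ is the left shift on~$\cA^\nn$. For a sequence $\x\in\cA^\nn$, we write $x_j^k$ for the string $x_j\dotsb x_k$, which is empty if $k<j$. The length of a string~$a$ is~$|a|$, and $[a]$ is the set of sequences beginning with~$a$. A string \emph{appears} in~$x_1^N$ if it is a contiguous substring of~$x_1^N$, and is \emph{absent} from~$x_1^N$ otherwise; the empty string always appears. The processes $\X=(X_n)_{n=1}^\infty$ and $\Y=(Y_n)_{n=1}^\infty$ are stationary and $\cA$-valued, with laws $\PX$ and~$\PY$.

\subsection{Cross entropy}

The quantity to be estimated is the \emph{cross entropy rate}
\[
    \Sc(\PY|\PX) := \lim_{n\to\infty} -\frac1n \sum_{a\in\cA^n}\PY[a]\ln\PX[a],
\]
with the conventions $\ln 0=-\infty$ and $0\ln 0=0$. We often shorten it to~$\Sc$. In our setting, the limit exists in $[0,\infty]$; see Lemma~\ref{lem:SMB}.

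\subsection{Ziv--Merhav-type estimators}

The following modified Ziv--Merhav (mZM) estimator was introduced in~\cite{BGPR2}. The original one is treated in Section~\ref{sec:ZM}.

\begin{definition}
    Let $\x,\y\in\cA^\nn$ and $N\geq2$. Starting from~$y_1^N$, repeatedly remove the shortest prefix that is absent from~$x_1^N$, or all that remains if there is no such prefix, until nothing is left. This gives the \emph{mZM parsing}
    \[
        y_1^N = w_1w_2\dotsb w_{c_N}
    \]
    into $c_N=c_N(\y,\x)$ nonempty words. The \emph{mZM estimator} is
    \[
        Q_N(\y,\x) := \frac{c_N\ln N}{N-c_N},
    \]
    understood as $\infty$ if $c_N=N$.
\end{definition}

We use only two properties of this parsing:
\begin{enumerate}
    \item[(A)] every word but the last is absent from~$x_1^N$;
    \item[(B)] every word appears in~$x_1^N$ once its last letter is deleted.
\end{enumerate}

\subsection{Hidden-Markov processes}
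\label{ssec:hmp}

Let $(S_n)_{n=1}^\infty$ be a Markov chain on a set~$\cS$, with initial law~$\pi$ and transition matrix~$P$, and let $R$ be a stochastic matrix indexed by $\cS\times\cA$. The associated \emph{hidden-Markov process} (HMP) consists of letters that are conditionally independent given the chain, the $n$-th one having law~$R_{S_n,\,\cdot}$. The standing conditions are:
\begin{enumerate}
    \item[i.] $\cS$ is finite;
    \item[ii.] $P$ is irreducible and $\pi P=\pi$.
\end{enumerate}
They imply that every $\pi_s$ is positive. They also imply that the HMP is stationary and ergodic, because the state--letter pairs form a stationary, irreducible Markov chain on $\{(s,z):R_{s,z}>0\}$. A Condition~iii, which rules out deterministic output, is also imposed in~\cite{ISIT}. We will not need it.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
    Let $\X$ be an HMP satisfying Conditions~i--ii, and let $\Y$ be a stationary ergodic process independent of~$\X$. Then, almost surely,
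    \[
        \lim_{N\to\infty}Q_N(\Y,\X)=\Sc(\PY|\PX),
    \]
    whether the right-hand side is finite or infinite.
\end{theorem}

The main result of~\cite{ISIT}, Theorem~2 there, is the special case in which both processes are HMPs satisfying Conditions~i--iii.

The difficult half is the lower bound on~$c_N$. In~\cite{ZM93} and its extension~\cite{BGPR1}, which do not cover all HMPs, it is obtained from auxiliary parsings and concentration estimates on blocks of words. In~\cite{ISIT,BGPR2}, it rests on a priori bounds on the word lengths and on two exponential-moment estimates, strong enough for a union bound over the possible parsings. The outcome is a one-sided derivative of a pressure, which is then identified with~$\Sc$ through a subadditive variational principle. More recently, Grondin~\cite{Gr26} controlled sums of log-likelihoods along a parsing without large deviations. That result concerns a single measure and does not estimate the number of words.

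Here, we examine all positions in~$y_1^N$, whether or not a word starts there. For $0<t<\Sc$, the substring of length $\ell\approx t^{-1}\ln N$ starting at a typical position is absent from~$x_1^N$. By~(B), a word contains at most $\ell$ such positions, so there are at least about $N/\ell$ words. The dependence between the words never has to be analyzed. This is Lemma~\ref{lem:lower}, which replaces Lemmas~4, 9 and~10 of~\cite{ISIT}. Our upper bound follows Lemmas~7 and~8 of~\cite{ISIT}, with a length-dependent threshold that makes their Lemma~6 on word lengths unnecessary.

The ingredients of Lemma~\ref{lem:lower} are classical, and our contribution is to combine them. The observation that absent substrings force word boundaries underlies the argument of~\cite{ZM93}; see~\cite[\S3.1]{BGPR1}. Wyner and Ziv~\cite{WZ94} compared a parsing with windows of a fixed length. The almost sure lower bound on waiting times is found in the work of Kontoyiannis~\cite{Ko98}. The passage from one position to most positions is the device behind the ergodic theorem of Maker~\cite{Ma40} and Breiman~\cite{Br57}, which was applied to averages of match lengths in~\cite{KASW98}.

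Section~\ref{sec:prelim} proves the two facts about HMPs that we need, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:ZM} is a supplement on the original estimator.

\section{Decoupling and waiting times for hidden-Markov processes}
\label{sec:prelim}

From now on, $\X$ and $\Y$ are as in Theorem~\ref{thm:main}, $\Prob$ is the underlying probability measure, and $(S_n)_{n=1}^\infty$, $\pi$, $P$ and~$R$ refer to~$\X$. The facts in this section are known; see~\cite{Le92,BCJP21} for Section~\ref{ssec:dec} and~\cite{Ko98,CDEJR23} for Section~\ref{ssec:wait}. We include their proofs for completeness.

\subsection{Upper decoupling and its consequence}
\label{ssec:dec}

Let $\P_s$ be the law of~$\X$ given $S_1=s$, so that $\PX=\sum_s\pi_s\P_s$. Fix a constant $C\geq1/\min_s\pi_s$. Then $\P_s\leq C\PX$ for every~$s$. For strings $a$ and~$b$ with $|a|=n$, the Markov property gives
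\begin{equation}
\label{eq:markov}
    \PX[ab]=\sum_{s\in\cS}\Prob\{X_1^n=a,\,S_{n+1}=s\}\,\P_s[b],
\end{equation}
and therefore
\begin{equation}
\label{eq:UD}
    \PX[ab]\leq C\,\PX[a]\,\PX[b].
\end{equation}

We use Kingman's theorem~\cite{Ki68} in the following form; see~\cite[Theorem~10.1]{Wa82}. Let $f_n:\cA^\nn\to[-\infty,\infty)$ be measurable, with $f_1$ bounded above and $f_{n+m}\leq f_n+f_m\circ T^n$ for all $n,m\geq1$. If $\mu$ is an ergodic, $T$-invariant probability measure, then $n^{-1}\int f_n\,\mathrm{d}\mu$ has a limit in $[-\infty,\infty)$, and $n^{-1}f_n$ converges $\mu$-almost everywhere to that limit.

\begin{lemma}
\label{lem:SMB}
    The limit $\Sc$ exists in $[0,\infty]$ and, for $\PY$-almost every~$\y$,
    \begin{equation}
    \label{eq:SMB}
        \lim_{n\to\infty}-\frac1n\ln\PX[y_1^n]=\Sc.
    \end{equation}
\end{lemma}

\begin{proof}
    The functions $f_n(\y)=\ln(C\PX[y_1^n])$ are bounded above by $\ln C$ and are subadditive by~\eqref{eq:UD}. Apply Kingman's theorem with $\mu=\PY$.
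\end{proof}

\subsection{Waiting-time estimates}
\label{ssec:wait}

The waiting time for a nonempty string~$a$ in~$\x$ is
\[
    W(a,\x):=\inf\{j\geq1: x_j^{j+|a|-1}=a\},
\]
with $\inf\emptyset=\infty$. Stationarity and a union bound give, for all real $r>0$,
\begin{equation}
\label{eq:early}
    \Prob\{W(a,\X)\leq r\}\leq r\,\PX[a].
\end{equation}
The next lemma is an estimate in the opposite direction.

\begin{lemma}
\label{lem:late}
    There is $\gamma>0$ such that, for all~$N$ and all nonempty strings~$a$,
    \[
        \Prob\{a\text{ is absent from }X_1^N\}\leq\Exp{1-\gamma N\PX[a]/|a|}.
    \]
\end{lemma}

\begin{proof}
    Let $\sigma=\#\cS$. By irreducibility, there is $\delta\in(0,1)$ such that, for all states $s'$ and~$s$, some $j\in\{0,\dotsc,\sigma-1\}$ satisfies $(P^j)_{s',s}\geq\delta$. Since $\PX$ is an average of the laws~$\P_s$, we can choose $s$ with $\P_s[a]\geq\PX[a]$.

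    Consider $\lfloor N/(\sigma|a|)\rfloor$ consecutive blocks of length $\sigma|a|$ in~$X_1^N$. Condition on all letters preceding a block and on the hidden state~$s'$ at its first position. With probability $(P^j)_{s',s}\P_s[a]\geq\delta\PX[a]$, the chain is at~$s$ after $j$ steps and emits $a$ from there. This occurrence lies inside the block, since $j+|a|\leq\sigma|a|$. Hence, the probability that no block contains~$a$ is at most
    \[
        (1-\delta\PX[a])^{\lfloor N/(\sigma|a|)\rfloor}
        \leq\Exp{1-\delta N\PX[a]/(\sigma|a|)}.
    \]
    Take $\gamma=\delta/\sigma$.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

We show that $N^{-1}c_N\ln N\to\Sc$ almost surely. Property~(A) gives the upper bound and Property~(B) gives the lower bound.

\begin{lemma}
\label{lem:absent}
    Let $\epsilon\in(0,1)$. Almost surely, for all large~$N$, every substring~$a$ of~$Y_1^N$ that is absent from~$X_1^N$ satisfies
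    \begin{equation}
    \label{eq:absent}
        C\,\PX[a]\leq\Exp{\epsilon|a|}N^{-(1-\epsilon)}.
    \end{equation}
\end{lemma}

\begin{proof}
    Since $\Exp{\epsilon|a|}\geq\epsilon|a|$, a nonempty string violating~\eqref{eq:absent} has $N\PX[a]/|a|\geq\epsilon N^\epsilon/C$. Condition on~$\Y$, which does not change the law of~$\X$. There are at most $N^2$ nonempty substrings of~$Y_1^N$, so by Lemma~\ref{lem:late} the assertion fails at~$N$ with probability at most $N^2\exp(1-\gamma\epsilon N^\epsilon/C)$. This is summable in~$N$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}
\label{lem:upper}
    Almost surely,
    \[
        \limsup_{N\to\infty}\frac{c_N(\Y,\X)\ln N}{N}\leq\Sc.
    \]
\end{lemma}

\begin{proof}
    Let $\epsilon\in(0,1)$. Apply~\eqref{eq:UD} at each word boundary, bound the probability of the last word by~$1$, and use (A) and Lemma~\ref{lem:absent} for the other words. Almost surely, for all large~$N$, this gives
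    \begin{equation}
    \label{eq:product}
        \PX[Y_1^N]\leq\prod_{i<c_N}\bigl(C\,\PX[w_i]\bigr)\leq\frac{\Exp{\epsilon N}}{N^{(1-\epsilon)(c_N-1)}}.
    \end{equation}
    Taking logarithms,
    \[
        (1-\epsilon)\frac{(c_N-1)\ln N}{N}\leq-\frac1N\ln\PX[Y_1^N]+\epsilon.
    \]
    Now use Lemma~\ref{lem:SMB}, and let $\epsilon\downarrow0$ along a sequence.
\end{proof}

\begin{lemma}
\label{lem:lower}
    Almost surely,
    \[
        \liminf_{N\to\infty}\frac{c_N(\Y,\X)\ln N}{N}\geq\Sc.
    \]
\end{lemma}

\begin{proof}
    We may assume that $\Sc>0$. Fix a real number $t\in(0,\Sc)$. If $\y$ satisfies~\eqref{eq:SMB}, then $\sum_\ell\Exp{t\ell}\PX[y_1^\ell]<\infty$. By~\eqref{eq:early} and the Borel--Cantelli lemma, $\PX$-almost every~$\x$ then satisfies $W(y_1^\ell,\x)>\Exp{t\ell}$ for all large~$\ell$. Hence, by Fubini's theorem, for $\PX$-almost every~$\x$, the increasing sets
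    \[
        G_m:=\{\y: W(y_1^\ell,\x)>\Exp{t\ell}\text{ for all }\ell\geq m\}
    \]
    satisfy $\PY(G_m)\to1$ as $m\to\infty$. Fix such an~$\x$.

    Fix also~$m$, put $\ell_N=\lceil t^{-1}\ln N\rceil$, and let $N$ be large enough that $\ell_N\geq m$. We claim that, for every~$\y$,
    \begin{equation}
    \label{eq:count}
        \sum_{j=1}^N\mathbf{1}_{G_m}(T^{j-1}\y)\leq\ell_N\,c_N(\y,\x).
    \end{equation}
    Indeed, suppose that $j\leq N$ and $T^{j-1}\y\in G_m$, and let $k$ be the last position of the word containing position~$j$. The string $y_j^{j+\ell_N-1}$ is absent from~$x_1^N$, because its waiting time exceeds $\Exp{t\ell_N}\geq N$. The string $y_j^{k-1}$ appears in~$x_1^N$ by~(B), so it is strictly shorter: $k-j<\ell_N$. Thus $j$ is among the last $\ell_N$ positions of its word, which proves~\eqref{eq:count}.

    The set $G_m$ does not depend on~$N$. By Birkhoff's ergodic theorem, the left-hand side of~\eqref{eq:count} divided by~$N$ tends to $\PY(G_m)$ for $\PY$-almost every~$\y$. For such~$\y$,
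    \[
        \liminf_{N\to\infty}\frac{c_N(\y,\x)\ln N}{N}\geq t\,\PY(G_m).
    \]
    Letting $m\to\infty$, this limit inferior is at least~$t$ for $\PY$-almost every~$\y$. By Fubini's theorem and independence, the same holds almost surely at $(\Y,\X)$. Finally, let $t\uparrow\Sc$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the first factor in
    \[
        Q_N=\frac{c_N\ln N}{N}\cdot\frac{1}{1-c_N/N}
    \]
    tends to~$\Sc$ almost surely. If $\Sc<\infty$, this forces $c_N/N\to0$, so the second factor tends to~$1$. If $\Sc=\infty$, it suffices that the second factor is at least~$1$.
\end{proof}

\section{The original estimator}
\label{sec:ZM}

The parsing of~\cite{ZM93} repeatedly removes from~$y_1^N$ the longest nonempty prefix that appears in~$x_1^N$, or a single letter if there is no such prefix. If $c_N^{\ZM}$ is the number of words, the estimator is $Q_N^{\ZM}:=N^{-1}c_N^{\ZM}\ln N$. Its consistency for general HMPs was left open in~\cite{ISIT}. It follows from the argument above once an overlap of one letter is allowed in~\eqref{eq:UD}.

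\begin{theorem}
\label{thm:ZM}
    Under the hypotheses of Theorem~\ref{thm:main}, $Q_N^{\ZM}(\Y,\X)\to\Sc(\PY|\PX)$ almost surely.
\end{theorem}

\begin{proof}
    This parsing satisfies~(B), so the proof of Lemma~\ref{lem:lower} applies unchanged.

    For the upper bound, take $C$ in Section~\ref{ssec:dec} large enough that $C\pi_sR_{s,z}\geq1$ whenever $R_{s,z}>0$. If a string~$b$ begins with the letter~$z$, then
    \[
        \P_s[b]\leq C R_{s,z}\,\PX[b].
    \]
    Indeed, the left-hand side vanishes if $R_{s,z}=0$, and is always at most $\PX[b]/\pi_s$. Inserting this bound in~\eqref{eq:markov} gives
    \begin{equation}
    \label{eq:overlap}
        \PX[ab]\leq C\,\PX[az]\,\PX[b].
    \end{equation}

    Write the parsing as $Y_1^N=v_1\dotsb v_c$ with $c=c_N^{\ZM}$. For $i<c$, let $v_i^+$ be $v_i$ followed by the first letter of~$v_{i+1}$. The strings~$v_i^+$ are substrings of~$Y_1^N$ that are absent from~$X_1^N$, and their lengths sum to at most~$2N$. Let $\epsilon\in(0,1)$. By repeated use of~\eqref{eq:overlap} and by Lemma~\ref{lem:absent}, almost surely, for all large~$N$,
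    \[
        \PX[Y_1^N]\leq\prod_{i<c}\bigl(C\,\PX[v_i^+]\bigr)\leq\frac{\Exp{2\epsilon N}}{N^{(1-\epsilon)(c-1)}}.
    \]
    With this in place of~\eqref{eq:product}, we conclude as in Lemma~\ref{lem:upper}.
\end{proof}

\section{Conclusion}

Strong consistency of the mZM estimator for HMPs comes down to the product bound~\eqref{eq:product} and the count of positions~\eqref{eq:count}. The hidden-Markov structure of~$\X$ enters only through~\eqref{eq:UD} and Lemma~\ref{lem:late}, and that of~$\Y$ only through ergodicity. No nondegeneracy condition or relation between the supports is needed. By Theorem~\ref{thm:ZM}, the original estimator is consistent under the same hypotheses.

\end{document}
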